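\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\overline{\mathrm{MSE}}}
\allowdisplaybreaks

\begin{document}
\title{When Is Maximum Age First Optimal for Remote Fusion Estimation of Many Equicorrelated Wiener Processes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center pulls samples of $N$ standard Wiener processes with common correlation $\rho\in(0,1)$ over a shared channel and keeps every sample. The delays are i.i.d., bounded, and bounded away from zero, and the waiting times are bounded. We ask when Maximum Age First (MAF) scheduling exactly minimizes the long-term mean-square error (MSE). We prove that MAF is optimal under every sampler if $N=2$ or if $\rho\le cN^{-3/5}(\ln N)^{-4/5}$. In the second case, for large $N$, MAF with zero-wait sampling is jointly optimal. For large $N$ and $\rho\ge C(N\ln^2N)^{-1/3}$, no MAF policy is optimal, and the worst-case loss of MAF over $\rho$ is a factor $\Theta(\log N)$. The constants depend on the delay and waiting bounds. For a constant delay we find the sharp boundary: as $N\to\infty$, MAF stops being exactly optimal at $\rho\sim\bigl(9\pi^2/(4N\ln^2N)\bigr)^{1/3}$. The proofs express the MSE through the effective resistances of a network built by the schedule.
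\end{abstract}

\section{Introduction}
\subsection{Motivation}
When a Wiener process is sampled without regard to its value, the estimation error equals the Age of Information (AoI) \cite{sun2020}. For several independent, identical sources on one channel, it is therefore optimal to serve the stalest source, and the sampler can be designed afterwards \cite{bedewy}. Li and Uysal \cite{li2025} extended this \emph{separation principle} to two correlated Wiener processes and left larger networks open. Their fusion estimator combines the latest sample of each source.

Older samples are also useful, because the difference of two readings of one source reveals how the common disturbance has moved. A receiver that keeps them has an error that depends on the entire order of past transmissions. This raises a basic question: \emph{if all sources are statistically interchangeable, is it still optimal to serve the stalest one?} Symmetry suggests that it is. We show that the answer depends on the strength of the correlation.

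\subsection{Related Work}
The closest work is that of Li, Uysal, and Skoglund \cite{li2027}, who allow any number of sources and any positive definite covariance. If only the latest samples are kept, they prove that minimizing weighted AoI minimizes the MSE. If all samples are kept, they prove that the posterior covariance is a sufficient state and derive an approximate scheduler from it. They also give two independent correlated pairs for which two MAF orders have different MSE, however weak the correlation. They do not identify an optimal schedule under full history. In our model all MAF orders are equivalent, so their example does not apply.

For slotted full-history estimation, Ramakanth, Tripathi, and Modiano \cite{ramakanth} bound the error between two weighted ages and obtain approximation factors that depend on the covariance. Shisher et al.\ \cite{shisher} study inference errors that are nonseparable functions of the ages. We know of no earlier proof that MAF is exactly optimal for many correlated Wiener sources under full history.

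Several of our tools are classical. Barooah and Hespanha \cite{barooah,barooah2} identify the error of estimation from relative measurements with effective resistance, and show its logarithmic growth on two-dimensional graphs. The variational principles for networks and the technique of averaging over random paths are in \cite{lyons}. Our decay estimate follows the polynomial argument of Demko, Moss, and Smith \cite{demko}.

\subsection{Contributions of This Work}
All results concern equicorrelated sources, a full-history receiver, i.i.d.\ delays in a compact subset of $(0,\infty)$, and bounded waits.
\begin{itemize}
\item \textbf{Separation for $N$ Sources:} Under an explicit bound on $\rho$, of order $N^{-3/5}(\ln N)^{-4/5}$, MAF is optimal for every sampler. For $N=2$ no bound on $\rho$ is needed (Theorem~\ref{thm:sep}). This carries the separation theorem of \cite{li2025} to many sources and to the full-history estimator.
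\item \textbf{Joint Optimal Design:} Under a further explicit inequality, which holds in that range once $N$ is large, MAF with zero-wait sampling solves the joint problem exactly (Theorem~\ref{thm:joint}).
\item \textbf{Limits of MAF:} For large $N$ and $\rho$ above a constant times $(N\ln^2N)^{-1/3}$, two interleaved cycles of unequal lengths beat MAF under every sampler. The worst-case loss of MAF is a factor $\Theta(\log N)$ (Theorem~\ref{thm:fail}).
\item \textbf{Sharp Threshold:} For a constant delay we locate the transition asymptotically, including its leading constant (Theorem~\ref{thm:sharp}). For nonconstant delays, the range between the exponents $-3/5$ and $-1/3$ remains open.
\end{itemize}

\section{System Model and Problem Formulation}
\subsection{Equicorrelated Sources}
Let $N\ge2$ and $0<\rho<1$. From independent standard Wiener processes $B^{(0)},\dots,B^{(N)}$, define
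\[
W_t^{(m)}=\sqrt{\rho}\,B_t^{(0)}+\sqrt{\eps}\,B_t^{(m)},\qquad \eps\triangleq1-\rho,\qquad m=1,\dots,N.
\]
Any two sources have correlation $\rho$. For $N=2$, the process $\mathbf W$ has the law considered in \cite{li2025}.

\subsection{Multi-source Network Model}
Sample $i\ge1$ is taken from source $a_i$ at time $S_i$ and arrives at $D_i=S_i+Y_i$. The next sample is taken at $S_{i+1}=D_i+Z_i$. Index $0$ stands for the known value $\mathbf W_0=0$, with $S_0=0$ and $D_0=Y_0$.

The delays $Y_i\in[y_{\min},y_{\max}]$ are i.i.d.\ with mean $\mu$ and independent of $\mathbf W$, and $y_{\min}>0$. The waits satisfy $0\le Z_i\le z_{\max}<\infty$. We write
\[
X_i\triangleq S_{i+1}-S_i=Y_i+Z_i,\qquad x_{\max}\triangleq y_{\max}+z_{\max},\qquad \beta\triangleq x_{\max}/y_{\min}.
\]
Let $u_m(n)$ be the index of the latest sample of source $m$ among samples $1,\dots,n$, or $0$ if there is none. The \emph{predecessor} of sample $j$ is $p(j)\triangleq u_{a_j}(j-1)$.

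\subsection{Sampling, Scheduling, and Estimating Policies}
The \emph{history} $\mathcal I_t$ contains the source index, time stamps, and value of every sample delivered by time $t$. At time $D_i$, the \textbf{scheduler} chooses $a_{i+1}$ and the \textbf{sampler} chooses $Z_i$. Both may use $\mathcal I_{D_i}$ and private randomness. The \textbf{estimator} maps $\mathcal I_t$ to $\hat{\mathbf W}_t$.

The MAF scheduler selects a source with the smallest $u_m(i)$. Up to relabeling, it repeats the order $1,\dots,N$. The zero-wait (ZW) sampler sets $Z_i\equiv0$.

\subsection{Problem Formulation}
\begin{problem}\label{prob}
Over all such policies, minimize
\[
\MSE\triangleq\limsup_{T\to\infty}\frac1T\,\E\int_0^T\|\mathbf W_t-\hat{\mathbf W}_t\|_2^2\,dt .
\]
\end{problem}
Let $\varphi^\star$ be the infimum, and let $\varphi_{\rm MAF}$ be the infimum over policies that use MAF. Below, $C$ and the constants in $O(\cdot)$ are absolute. The symbol $O_*(1)$ denotes a term bounded in terms of the model parameters, uniformly in the horizon and the policy.

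\section{Optimal Estimating, Sampling, and Scheduling}
\subsection{Optimal Estimator and the Sampling Network}
In a connected resistor network, the energy of a potential $\phi$ is $\En(\phi)=\sum_{(u,v)}(\phi(u)-\phi(v))^2/r_{uv}$, where $r_{uv}$ is the resistance of edge $(u,v)$. We use four standard facts about the effective resistance $R$ \cite[Ch.~2]{lyons}.
\begin{itemize}
\item[(F1)] $R(i,j)=\max_\phi\{2(\phi(i)-\phi(j))-\En(\phi)\}$. The maximizer is the potential of the unit current from $i$ to $j$, and its energy is $R(i,j)$.
\item[(F2)] $R(i,j)$ is the least value of $\sum r_{uv}I_{uv}^2$ over unit flows $I$ from $i$ to $j$.
\item[(F3)] Lowering resistances, adding edges, or merging nodes does not increase $R$.
\item[(F4)] $R$ is a metric. By polarization, the potential of any unit current obeys $|\phi(u)-\phi(v)|\le R(u,v)$.
\end{itemize}

The \emph{sampling network} $G_n$ has nodes $0,\dots,n$. It has a \emph{line edge} $(i,i+1)$ of resistance $\rho X_i$ for each $0\le i<n$. It also has a \emph{chord} $(p(j),j)$ of resistance $\eps(S_j-S_{p(j)})$ for each $1\le j\le n$. Its effective resistance is $R_n$. The following is the electrical analogy of \cite{barooah}, adapted to our model.

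\begin{theorem}[Full-history fusion estimator]\label{thm:est}
Let $O_j=W^{(a_j)}_{S_j}-W^{(a_j)}_{S_{p(j)}}$, and let $\hat c$ minimize
\begin{equation}\label{eq:ls}
\sum_{i=0}^{n-1}\frac{(c_{i+1}-c_i)^2}{\rho X_i}+\sum_{j=1}^n\frac{(O_j-c_j+c_{p(j)})^2}{\eps(S_j-S_{p(j)})}
\end{equation}
subject to $c_0=0$. Under any policy, the minimum-MSE estimate for $t\in[D_n,D_{n+1})$ is $\hat W_t^{(m)}=W^{(m)}_{S_{u_m(n)}}+\hat c_n-\hat c_{u_m(n)}$. Its total conditional MSE is $N(t-S_n)+P_n$, where
\begin{equation}\label{eq:P}
P_n\triangleq\sum_{m=1}^N\Bigl[\eps\bigl(S_n-S_{u_m(n)}\bigr)+R_n\bigl(n,u_m(n)\bigr)\Bigr].
\end{equation}
\end{theorem}
\begin{proof}
Each decision depends only on earlier samples and on variables independent of the sources. The posterior can therefore be computed with the realized times and source indices held fixed.

Put $c_i=\sqrt\rho B^{(0)}_{S_i}$. The variables $O_j-c_j+c_{p(j)}$ are independent of each other and of $c$, with variances $\eps(S_j-S_{p(j)})$. Hence \eqref{eq:ls} is, up to a constant, minus twice the log posterior density of $c$. The posterior precision is the Laplacian of $G_n$ grounded at $0$, so $c_n-c_u$ has posterior variance $R_n(n,u)$.

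Finally, for $u=u_m(n)$, the variable $W_t^{(m)}-W^{(m)}_{S_u}-(c_n-c_u)$ is centered and independent of $c$ and the data. Its variance is $\eps(S_n-S_u)+t-S_n$.
\end{proof}

We use this estimator from now on.

\begin{Lemma}[Cost per epoch]\label{lem:epoch}
With $\tau=\min\{n:S_n\ge T\}$,
\[
\MSE=N\mu+\limsup_{T\to\infty}\frac1T\,\E\sum_{n<\tau}\Bigl(X_nP_n+\frac N2X_n^2\Bigr).
\]
\end{Lemma}
\begin{proof}
Since $0\le D_\tau-T\le2x_{\max}$, we may integrate up to $D_\tau$ instead of $T$. The interval $[D_n,D_{n+1})$ contributes
\[
P_n(Z_n+Y_{n+1})+\tfrac N2\bigl(X_n^2+2X_nY_{n+1}+Y_{n+1}^2-Y_n^2\bigr).
\]
The variable $P_n\mathbf 1\{n<\tau\}$ is independent of $(Y_n,Y_{n+1})$, so in expectation the first term may be replaced by $P_nX_n$. The terms $NX_nY_{n+1}$ have total expectation $N\mu\,\E S_\tau$. The last two squares telescope.
\end{proof}

\subsection{Separation Principle for $N$ Sources}
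Let $P_n^*$ be the value of \eqref{eq:P} under MAF with the same sampling times. Our weak-correlation condition is
\begin{equation}\label{eq:weak}
30\,\beta^2\rho^2N\sqrt{1+\rho N}\,\ln^2(4\beta N)\le1 .
\end{equation}
It holds when $\rho\le cN^{-3/5}(\ln N)^{-4/5}$, for a suitable $c=c(\beta)>0$. In particular, $\rho N$ may tend to infinity.

\begin{Lemma}[Pathwise comparison]\label{lem:path}
Suppose that $N=2$ or that \eqref{eq:weak} holds. For every schedule, all $X_i\in[y_{\min},x_{\max}]$, and every horizon $\bar n$,
\begin{equation}\label{eq:path}
\sum_{n\le\bar n}X_nP_n\ge\sum_{n\le\bar n}X_nP_n^*-O_*(1).
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{theorem}[Separation principle and optimality of MAF]\label{thm:sep}
Suppose that $N=2$ or that \eqref{eq:weak} holds. For every policy, there is an MAF policy with the same joint law of delays and waits and no larger $\MSE$. In particular, $\varphi_{\rm MAF}=\varphi^\star$.
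\end{theorem}
\begin{proof}
Generate the waits by running the given policy on the true delays and an independent simulated copy of $\mathbf W$. Schedule the real sources by MAF. Since $P_n^*$ depends only on the sampling times, Lemmas~\ref{lem:epoch} and~\ref{lem:path} give the claim.
\end{proof}

\subsection{Optimal Sampling Policy}
Waiting can reduce the age of a single source \cite{sun2017}. With many sources, a wait delays all of them. It does not pay under the condition
\begin{equation}\label{eq:zw}
(N-1)(\eps y_{\min}-\rho\mu)+2y_{\min}\ge\E[Y^2]/\mu .
\end{equation}
Let $P_n^Y$ and $P_n^{*Y}$ denote $P_n$ and $P_n^*$ with each $X_i$ replaced by $Y_i$ and the source indices unchanged.

\begin{Lemma}[Removing the waits]\label{lem:wait}
Under \eqref{eq:zw}, every policy satisfies
\[
\MSE\ge\MSE(\mathrm{ZW{+}MAF})+\liminf_{T\to\infty}\frac1T\,\E\sum_{n<\tau}Y_n\bigl(P_n^Y-P_n^{*Y}\bigr).
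\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:wait}.
\end{proof}

\begin{theorem}[Joint optimal policy]\label{thm:joint}
Assume \eqref{eq:zw}. Assume also that $N=2$, or that \eqref{eq:weak} holds with $y_{\max}/y_{\min}$ in place of $\beta$. Then ZW+MAF, with the estimator of Theorem~\ref{thm:est}, solves Problem~\ref{prob}.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:path} with $z_{\max}=0$ to the last term in Lemma~\ref{lem:wait}.
\end{proof}
For a fixed delay law, both conditions hold for all large $N$ when $\rho\le cN^{-3/5}(\ln N)^{-4/5}$.

\subsection{When Maximum Age First Is Not Enough}
Set
\[
\eta\triangleq\eps N,\qquad \sigma\triangleq\sqrt{\rho\eta},\qquad \ell\triangleq\sqrt{\eta/\rho}.
\]
Take MAF with $X_i\equiv1$ and number the nodes backward from the present. As $n\to\infty$, the network becomes the \emph{helix} $\mathbb H$. Its nodes are the integers $k\ge0$. The edges $(k,k+1)$ have resistance $\rho$, and the edges $(k,k+N)$ have resistance $\eta$. Define $R$ on $\mathbb H$ by (F1), and put
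\[
r_s\triangleq R(0,s),\qquad \bar R\triangleq\frac1N\sum_{s=0}^{N-1}r_s .
\]
The helix is locally a two-dimensional grid, which produces a logarithm.

\begin{Lemma}[Resistance of the helix]\label{lem:helix}
For arbitrary resistances $\rho,\eta>0$ with $\ell\le N$, we have $R(k,k+N)\le3\sigma$ for all $k\ge0$, and
\[
\bar R=\frac2\pi\,\sigma\ln\min\{N,N/\ell\}+O(\sigma).
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:helix}.
\end{proof}

An \emph{interleaved} scheduler splits the sources into two groups of sizes $N_1<N_2$. It cycles through the first group in odd epochs and through the second in even epochs. This increases the ages, but chords of two different lengths can lower the resistance. Define
\[
\rho_c(N)\triangleq\Bigl(\frac{9\pi^2}{4N\ln^2N}\Bigr)^{1/3}.
\]

\begin{theorem}[Suboptimality and price of MAF]\label{thm:fail}
There are an absolute constant $C_0$ and a number $N_0(\beta)$ such that the following hold for $N\ge N_0(\beta)$.
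\begin{enumerate}
\item If $C_0\beta^2\rho_c(N)\le\rho<1$, then $\varphi_{\rm MAF}>\varphi^\star$. A single interleaved scheduler improves on MAF for all admissible sampling times.
\item $\sup_{0<\rho<1}\varphi_{\rm MAF}/\varphi^\star=\Theta(\log N)$, with constants depending only on $y_{\max}/y_{\min}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

\subsection{The Sharp Threshold for Constant Delay}
\begin{theorem}[Sharp threshold]\label{thm:sharp}
Fix a constant delay $Y_i\equiv y>0$, a bound $z_{\max}$, and $\delta\in(0,1)$. For all sufficiently large $N$:
\begin{enumerate}
\item If $0<\rho\le(1-\delta)\rho_c(N)$, then ZW+MAF solves Problem~\ref{prob}, and
\[
\varphi^\star=y\Bigl[\tfrac32N+\tfrac12\eps N(N-1)+N\bar R\Bigr].
\]
\item If $(1+\delta)\rho_c(N)\le\rho<1$, then $\varphi_{\rm MAF}>\varphi^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
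See Appendix~\ref{app:sharp}.
\end{proof}

The constant has a simple origin. Exchanging two consecutive MAF transmissions adds about one unit of accumulated age and removes about $\rho\bar R$ units of accumulated resistance. These balance at $\rho_c$. The main work is to show that, below this point, no other departure from MAF is profitable.

\section{Conclusion}
For equicorrelated Wiener sources under our delay and waiting assumptions, MAF remains exactly optimal for a full-history receiver when there are two sources or the correlation is weak. For many sources and stronger correlation it is suboptimal, by a logarithmic factor in the worst case. For a constant delay, the change occurs at $(1+o(1))\rho_c(N)$. We have not determined the threshold for nonconstant delays, the behavior of larger networks when delays can approach zero, or an optimal schedule above the threshold.

\appendices
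\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
\emph{Two sources.} For $N=2$, $P_n$ is the posterior variance at $S_n$ of the source that was not just sampled. Gaussian conditioning gives
\[
P_{n+1}=(1-\rho^2)X_n+\begin{cases}P_n,&a_{n+1}=a_n,\\ \rho^2X_nP_n/(X_n+P_n),&a_{n+1}\ne a_n.\end{cases}
\]
Both expressions increase with $P_n$, and the second is at most the first. By induction, $P_n^*\le P_n$ for all $n$.

Now assume \eqref{eq:weak}. Put $L=\ln(4\beta N)>2$ and $\kappa=1+\rho N/\eps$.

\emph{Step 1: Excess age.} In this appendix only, give source $m$ the initial index $m-N$ instead of $0$. All indices $i\le0$ represent node $0$, with $S_i=0$. Then the $u_m(n)$ are distinct, and MAF has $p(j)=j-N$. Order them as $u_{(0)}>\dots>u_{(N-1)}$, so that $u_{(s)}\le n-s$. For $i\le n$, define
\[
\nu(i,n)=\#\{m:u_m(n)\le i\}-(i-n+N)^+\ge0 .
\]
The total age in excess of that under MAF is
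\begin{equation}\label{eq:A}
A_n\triangleq\sum_{s=0}^{N-1}(S_{n-s}-S_{u_{(s)}})=\sum_{i=0}^{n-1}X_i\,\nu(i,n).
\end{equation}

\emph{Step 2: MAF potentials as test functions.} Fix $n$ and $s$. Let $\phi$ be the potential of the unit current from $n$ to $n-s$ in the MAF network. Interpolate it linearly in time, and let $h$ be its slope. By (F4), $|h|\le\rho$. Put
\[
q(i,j)=\frac{(\phi(j)-\phi(i))^2}{\eps(S_j-S_i)},\qquad
\Omega_{n,s}=\sum_{j=1}^n\bigl[q(p(j),j)-q(j-N,j)\bigr].
\]
The two networks have the same line edges, so the energy of $\phi$ in $G_n$ exceeds its MAF energy by $\Omega_{n,s}$. Also, $|\phi(n-s)-\phi(u_{(s)})|\le\rho(S_{n-s}-S_{u_{(s)}})$. Use $\phi$ in (F1) for $R_n(n,u_{(s)})$ and sum over $s$. Since $\eps-2\rho=1-3\rho$, we get
\begin{equation}\label{eq:test}
P_n-P_n^*\ge(1-3\rho)A_n-\sum_s\Omega_{n,s}.
\end{equation}

\emph{Step 3: Summation by parts.} For $i\le j-2$, let $q'(i,j)=q(i+1,j)-q(i,j)$. This vanishes for $i<0$. We have $\nu(i,i+1)=0$ and
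\[
\nu(i,j-1)-\nu(i,j)=\mathbf 1\{p(j)\le i\}-\mathbf 1\{j-N\le i\}.
\]
Consequently,
\begin{align}
\Omega_{n,s}&=\sum_{i=0}^{n-2}\sum_{j=i+2}^nq'(i,j)\bigl[\nu(i,j)-\nu(i,j-1)\bigr]\notag\\
&=\sum_{i=0}^{n-2}q'(i,n)\nu(i,n)-\sum_{j=2}^{n-1}\sum_{i=0}^{j-2}\nu(i,j)\bigl[q'(i,j+1)-q'(i,j)\bigr].\label{eq:parts}
\end{align}
For times $u<w$, let $\bar h$ be the mean of $h$ on $(u,w)$. The function $(\int_u^wh)^2/(w-u)$ has $u$-derivative $\bar h^2-2\bar hh(u)$. Its mixed derivative is $2(h(w)-\bar h)(\bar h-h(u))/(w-u)$. Integrating these gives
\begin{equation}\label{eq:mixed}
|q'(i,n)|\le\frac{3\rho^2X_i}{\eps},\qquad
|q'(i,j+1)-q'(i,j)|\le\frac{8X_iX_j}{\eps y_{\min}(j-i-1)}\sup_{(0,S_{j+1})}h^2 .
\end{equation}

\emph{Step 4: Decay of the slope.} Let $f$ be the indicator of $(S_{n-s},S_n]$. On $L^2(0,S_n)$, let $Q$ be the sum over $j\le n$ of the orthogonal projections onto the indicators of $(S_{j-N},S_j]$. By (F1), $h=\mathsf T^{-1}f$, where $\mathsf T=I/\rho+Q/\eps$. The intervals belonging to one source are disjoint, so $0\preceq Q\preceq NI$. Thus the spectrum of $\mathsf T$ lies in $[1/\rho,\kappa/\rho]$.

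A rescaled Chebyshev polynomial $\chi_k$ of degree $k$ has $\chi_k(0)=1$ and, on this interval,
\[
|\chi_k|\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^k\le2e^{-2k/\sqrt\kappa}.
\]
The operator $(I-\chi_k(\mathsf T))\mathsf T^{-1}$ is a polynomial in $Q$ of degree less than $k$. It therefore maps $f$ to a function supported on the last $kN$ line edges. On earlier edges, $h$ agrees with $\chi_k(\mathsf T)\mathsf T^{-1}f$, whose norm is at most $2\rho e^{-2k/\sqrt\kappa}\sqrt{Nx_{\max}}$. Since $h$ is constant on each edge,
\[
\sup_{(0,S_{j+1})}h^2\le\rho^2\min\{1,\,4\beta Ne^{-4k/\sqrt\kappa}\}\qquad\text{if }n-j>kN .
\]
For fixed $j$ and $s$, the sum of these suprema over $n>j$ is at most
\begin{equation}\label{eq:decay}
\rho^2N\bigl(1+\tfrac14\sqrt\kappa(L+1)\bigr)\le\rho^2N\sqrt\kappa\,L .
\end{equation}

\emph{Step 5: Comparison with the excess age.} Let $j\ge N$. For $d\le N$, the number $\nu(j-d,j)$ equals $d$ minus the number of distinct sources among the last $d$ samples. It is nondecreasing in $d$. The average of $1/(d-1)$ over $2\le d\le N$ is at most $2L/N$. Use Chebyshev's sum inequality on this range, and $1/(d-1)\le2L/N$ for $d>N$, to obtain
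\[
\sum_{i=0}^{j-2}\frac{X_i\,\nu(i,j)}{j-i-1}\le\frac{2\beta L}{N}A_j .
\]
By \eqref{eq:decay}, the terms with $j<N$ contribute $O_*(1)$ in total. Combining \eqref{eq:parts}--\eqref{eq:decay},
\[
\sum_{n\le\bar n}X_n\sum_s\Omega_{n,s}\le\frac{3\rho^2N+16\beta^2\rho^2N\sqrt\kappa L^2}{\eps}\sum_{n\le\bar n}X_nA_n+O_*(1).
\]
Condition \eqref{eq:weak} implies $\rho<1/16$. Since $\kappa\le(1+\rho N)/\eps$, the fraction is at most $\frac{17}{30}\eps^{-3/2}<\frac23<1-3\rho$. Now \eqref{eq:path} follows from \eqref{eq:test}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:wait}}\label{app:wait}
Extend the i.i.d.\ delays to negative indices, and start ZW+MAF at index $-k$. By (F3), its value of \eqref{eq:P} at epoch $n$ increases with $k$. The limit $\tilde P_n$ is a bounded stationary function of $Y_{n-1},Y_{n-2},\dots$, and $\E|\tilde P_n-P_n^{*Y}|\to0$. Keeping only the line edges shows that $\E\tilde P_0\le\mu N(N-1)/2$.

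Put $\lambda_0=\E\tilde P_0+N\E[Y^2]/(2\mu)$. Under every policy, $T/x_{\max}\le\tau\le T/y_{\min}+1$. The ergodic theorem and bounded convergence therefore give
\begin{equation}\label{eq:erg}
\E\sum_{n<\tau}\Bigl(Y_nP_n^{*Y}+\frac N2Y_n^2\Bigr)=\lambda_0\,\E\sum_{n<\tau}Y_n+o(T).
\end{equation}
In particular, $\MSE(\mathrm{ZW{+}MAF})=N\mu+\lambda_0$.

Under any schedule, at least $(N-n+k)^+$ sources are not sampled in epochs $k+1,\dots,n$. By \eqref{eq:P} and (F3),
\[
P_n\ge P_n^Y+\eps\sum_{k=0}^{n-1}(N-n+k)^+Z_k .
\]
Also, $P_n\ge\eps y_{\min}N(N-1)/2$ for $n\ge N$. Use the first bound in $Y_nP_n$, the second in $Z_nP_n$, and $X_n^2\ge Y_n^2+2y_{\min}Z_n$. For $k<n$, the delay $Y_n$ is independent of $Z_k\mathbf 1\{n<\tau\}$. Hence
\[
\E\sum_{n<\tau}\Bigl(X_nP_n+\frac N2X_n^2\Bigr)\ge\E\sum_{n<\tau}\Bigl(Y_nP_n^Y+\frac N2Y_n^2+\lambda_1Z_n\Bigr)-O_*(1),
\]
where $\lambda_1=\eps(\mu+y_{\min})N(N-1)/2+Ny_{\min}$. Condition \eqref{eq:zw} gives $\lambda_1\ge\lambda_0$. Since $\sum_{n<\tau}(Y_n+Z_n)\ge T$, the claim follows from \eqref{eq:erg} and Lemma~\ref{lem:epoch}.\hfill$\blacksquare$

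\section{Proof of Lemma~\ref{lem:helix}}\label{app:helix}
\emph{Finite approximation.} The MAF network $G_n$ with $X_i\equiv1$ arises from $\mathbb H$ by merging the nodes $k\ge n$ and lowering some resistances. Its effective resistances are therefore at most those of $\mathbb H$.

As a function of the differences $\phi(k)-\phi(k+1)$, the energy on $\mathbb H$ is equivalent to their sum of squares. Eventually constant potentials thus approach the maximum in (F1). It follows that
\begin{equation}\label{eq:limit}
R_n(n-k,n-k')\longrightarrow R(k,k')\quad\text{from below.}
\end{equation}
In particular, (F4) holds on $\mathbb H$.

\emph{One turn of the helix.} Send a unit flow from $k$ to $k+N$, split equally among the $\lceil\ell\rceil$ chords that start at $k,k+1,\dots$. It uses $\lceil\ell\rceil-1$ line edges at each end. Its energy is at most $2\rho\ell+\eta/\ell=3\sigma$.

\emph{Two strips.} Write $k=x+Nw$ with $0\le x<N$. Deleting the line edges between consecutive rows $w$ gives a strip with resistance $R^+\ge R$. Restricting (F1) to potentials that vanish on the column $x=0$ gives a quantity $R^-\le R$.

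In both problems, the nonzero eigenvalues of the row Laplacian are $\lambda_j=4\sin^2(\pi j/(2N))$ for $1\le j<N$. The orthonormal eigenvectors are
\[
e_j^+(x)=\sqrt{2/N}\cos\frac{\pi j(x+1/2)}N,\qquad e_j^-(x)=\sqrt{2/N}\sin\frac{\pi jx}N .
\]
Mode $j$ is an infinite ladder with series resistances $\eta$ and shunt resistances $\rho/\lambda_j$. Its input resistance $g_j$ satisfies $1/g_j=\lambda_j/\rho+1/(\eta+g_j)$, that is, $g_j(g_j+\eta)=\sigma^2/\lambda_j$. For $x,x'$ in row $0$,
\[
R^\pm(x,x')=\sum_{j=1}^{N-1}g_j\bigl(e_j^\pm(x)-e_j^\pm(x')\bigr)^2 .
\]

The quadratic equation gives
\[
\sigma\lambda_j^{-1/2}-\eta/2\le g_j\le\min\{\sigma\lambda_j^{-1/2},\,\rho/\lambda_j\}.
\]
Moreover, $\lambda_j^{1/2}\ge2j/N$ and $\lambda_j^{-1/2}=N/(\pi j)+O(1)$. Splitting the sum at $K=\min\{N,N/\ell\}$ yields
\begin{equation}\label{eq:G}
G\triangleq\frac2N\sum_{j=1}^{N-1}g_j=\frac2\pi\sigma\ln K+O(\sigma).
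\end{equation}
Let $\langle\cdot\rangle$ denote the average over the $N^2$ pairs $(x,x')$. Orthonormality, with Bessel's inequality applied to the constant vector, gives
\begin{equation}\label{eq:strips}
\langle R^+\rangle=G,\qquad\langle R^-\rangle\ge G-2g_1/N\ge G-\sigma,\qquad R^+(x,x')\le4G .
\end{equation}

\emph{Return to $\bar R$.} Every tail of $\mathbb H$ is a copy of $\mathbb H$. By (F3), $R(x,x+s)$ is therefore nonincreasing in $x$. By (F4), $r_s\le R(N,N+s)+6\sigma$. Hence
\begin{equation}\label{eq:shift}
r_s-6\sigma\le R(x,x+s)\le r_s\qquad(0\le x<N).
\end{equation}
Similarly, $r_s\le R(0,N)+R(s,N)\le3\sigma+r_{N-s}$ for $1\le s<N$, so $|r_s-r_{N-s}|\le3\sigma$. Therefore
\[
\langle R\rangle=\frac2{N^2}\sum_{s=1}^{N-1}(N-s)r_s+O(\sigma)=\bar R+O(\sigma).
\]
Together with \eqref{eq:G} and \eqref{eq:strips}, this proves the lemma.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
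Take $C_0\ge1$ and $N$ large. In part 1 we then have $\rho\ge N^{-1/2}$, so $\ell\le N^{3/4}$. By (F3), \eqref{eq:limit}, and Lemma~\ref{lem:helix}, the resistance part of $P_n^*$ is at least
\begin{equation}\label{eq:maflow}
\tfrac17\,y_{\min}\,\sigma N\ln N
\end{equation}
for all large $n$, uniformly in the sampling times.

For an interleaved schedule, it suffices to bound the resistances with unit spacing and an infinite past. By (F3), the actual resistances are at most $x_{\max}$ times these.

\emph{Case $\ell\le1$.} Take $N_1=1$, and call this source the hub. Put $k=\lceil1/\ell\rceil$. From the latest node of any other source, send a unit flow back along its chords. At each of its last $k$ nodes, move a fraction $1/k$ across a line edge to the preceding hub node. Then follow the hub chords to the latest hub node.

The energy of this flow is at most $2\eta(k-1)+\rho/k+2\eta k\le7\sigma$. By (F4), the resistance between any two latest nodes is at most $14\sigma$. Every age is less than $2N$ epochs, and $\eta\le\sigma$. Hence
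\begin{equation}\label{eq:hub}
P_n\le16\,x_{\max}\,\sigma N ,
\end{equation}
which is strictly less than \eqref{eq:maflow} for large $N$.

\emph{Case $\ell>1$.} Let $b=N_2-N_1$, with $2\le b\le N/2$. In backward numbering, the chord from node $k$ has length $N-b$ or $N+b$, according to the parity of $k$. Both lengths are even. The total age, counted in epochs, exceeds that of MAF by $(b^2\pm b)/2\le b^2$. We claim that this network satisfies
\begin{equation}\label{eq:wheel}
R(0,s)\le C\Bigl(\rho b+\frac\eta b\ln N\Bigr),\qquad0\le s<2N .
\end{equation}

Let $\phi$ have energy $1$. Let $\psi(k)$ be its average over the window $[k,k+2b)$. Let $E(k)$ be the energy of the edges whose smaller endpoint lies in that window.

By Cauchy--Schwarz, the averages over the two parity classes of the window differ by at most $\sqrt{\rho E(k)/b}$. Moving one class along its $b$ chords changes its average by at most $\sqrt{2\eta E(k)/b}$. Since $\rho\le\eta$,
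\begin{equation}\label{eq:block}
|\psi(k)-\psi(k+N\pm b)|\le C\sqrt{\eta/b}\,\Bigl(\sqrt{E(k)}+\sqrt{E(k+N\pm b)}\Bigr).
\end{equation}

Put $J=2\lceil N/b\rceil$. For an integer $0\le v\le J$, the points
\[
k_j(v)=jN+b\bigl(2\lfloor jv/J\rfloor-j\bigr),\qquad0\le j\le J,
\]
form a path with steps $N\pm b$. Choose $v$ uniformly from the integers in $(J/2,J]$, and put $v'=v-\lfloor s/(2b)\rfloor$. The paths $k_j(v)$ and $s+k_j(v')$ start at $0$ and $s$, and their endpoints are less than $2b$ apart. Apply \eqref{eq:block} along both paths, and use line edges at their ends:
\[
|\phi(0)-\phi(s)|\le C\sqrt{\rho b}+C\sqrt{\eta/b}\sum_{j=0}^J\Bigl(\sqrt{E(k_j(v))}+\sqrt{E(s+k_j(v'))}\Bigr).
\]

For fixed $j$, the possible windows on either path are disjoint, and each has probability at most $C/(j+1)$. They all lie within $6N$ of $jN$. Let $E_j$ be the energy of the edges starting in that range, so that $\sum_jE_j\le C$. The expectation of the last sum is at most
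\[
C\sum_{j=0}^J\sqrt{E_j/(j+1)}\le C\sqrt{\ln N}.
\]
By (F1), this proves \eqref{eq:wheel}.

Now let $\Lambda\ge2$, and choose $b\in[\Lambda\ell,\Lambda\ell+2)$ with the parity of $N$. For fixed $\Lambda$ and large $N$, we have $b\le N/2$. For all large $n$,
\[
P_n-P_n^*\le x_{\max}\Bigl(\frac{4\Lambda^2\eps^2N}{\rho}+C\Lambda\sigma N+\frac{C\sigma N\ln N}{\Lambda}\Bigr)-\frac{y_{\min}\sigma N\ln N}{7}.
\]
We make each of the three positive terms at most a quarter of \eqref{eq:maflow}. For the third, take $\Lambda$ to be a large absolute multiple of $\beta$. For the second, take $N\ge N_0(\beta)$. For the first, it suffices that $\rho^{3/2}N^{1/2}\ln N\ge112\beta\Lambda^2$. This follows from $\rho\ge C_0\beta^2\rho_c$ when $C_0$ is large.

In both cases, $P_n^*-P_n$ eventually exceeds a positive constant, uniformly in the sampling times. Reproducing the waits as in Theorem~\ref{thm:sep} and applying Lemma~\ref{lem:epoch} proves part 1.

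\emph{Part 2.} At $\rho=N/(N+1)$ we have $\ell=1$ and $\sigma=\rho\in[\frac12,1]$. Then \eqref{eq:maflow} gives $\varphi_{\rm MAF}\ge y_{\min}N\ln N/14$. The bound \eqref{eq:hub} with zero wait gives $\varphi^\star\le18y_{\max}N$.

Conversely, for every $\rho$, Lemma~\ref{lem:epoch} gives
\[
\varphi^\star\ge N\mu+\tfrac12\eps y_{\min}N(N-1)\ge y_{\min}N(1+\eta/4).
\]
ZW+MAF costs at most $y_{\max}N(\frac32+\frac\eta2+\bar R)$. We have $\bar R\le C\sigma\ln N$, by Lemma~\ref{lem:helix} if $\ell\le N$ and by $\bar R\le\rho N<\sigma$ otherwise. Since $\sigma\le1+\eta$, the upper bound follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Scale time so that $y=1$. By \eqref{eq:limit}, under ZW+MAF the value $P_n^*$ tends from below to
\[
P^*\triangleq\tfrac12\eps N(N-1)+N\bar R .
\]
By Lemma~\ref{lem:epoch}, this policy has the MSE stated in part 1. Condition \eqref{eq:zw} holds whenever $\rho\le1/2$.

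For large $N$, Theorem~\ref{thm:joint} covers $\rho\le N^{-2/3}$, and Theorem~\ref{thm:fail} covers $\rho\ge N^{-1/4}$. We therefore assume $N^{-2/3}\le\rho\le N^{-1/4}$. All $o(\cdot)$ terms below refer to $N\to\infty$, uniformly over this range. Lemma~\ref{lem:helix} gives $\sigma=o(\bar R)$ and
\begin{equation}\label{eq:Xi}
\rho\bar R=(1+o(1))\,\Xi(\rho),\qquad\Xi(\rho)\triangleq\frac1\pi\rho^{3/2}N^{1/2}\ln(\rho N).
\end{equation}
The function $\Xi$ is increasing on this range, and $\Xi(x\rho_c)\to x^{3/2}$ for each fixed $x>0$.

For $0\le s<N$, let $\phi_s$ be the potential of the unit current from $0$ to $s$ in $\mathbb H$. Define
\begin{gather*}
h_s(k)=\phi_s(k)-\phi_s(k+1),\qquad H_s(k)=\phi_s(k)-\phi_s(k+N),\\
f_s(k)=h_s(k)-h_s(k+N)=H_s(k)-H_s(k+1).
\end{gather*}
By (F4) and Lemma~\ref{lem:helix}, $|h_s|\le\rho$ and $|H_s|\le3\sigma$. With sums over $0\le s<N$ and $k\ge0$, put
\[
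M=\sum_{s,k}h_s(k)^2,\qquad M_1=\sum_{s,k}f_s(k)^2,\qquad F(d)=\sum_{s,k}\bigl(\phi_s(k)-\phi_s(k+d)\bigr)^2 .
\]

\emph{Step 1: Three estimates.} We prove that
\begin{equation}\label{eq:three}
M=\bigl(\tfrac12+o(1)\bigr)\rho N\bar R,\qquad M_1=o(M),\qquad\max_{1\le d\le N}F(d)=o(N^2M).
\end{equation}

For the first estimate, fix $\alpha>0$ and replace $\rho$ by $\rho/\alpha$, keeping $\eta$ unchanged. By Lemma~\ref{lem:helix}, $\bar R$ is multiplied by $\alpha^{-1/2}+o(1)$. Using the original $\phi_s$ in (F1) for the new network gives
\[
(\alpha-1)\frac{M}{\rho N\bar R}\ge1-\alpha^{-1/2}-o(1).
\]
Letting $\alpha\to1$ from each side proves the estimate. In particular, $\rho\sigma N=o(M)$.

For the second, fix $s$ and omit it from the subscripts. Every $\chi$ of finite energy satisfies
\[
\frac1\rho\sum_kh(k)\bigl(\chi(k)-\chi(k+1)\bigr)+\frac1\eta\sum_kH(k)\bigl(\chi(k)-\chi(k+N)\bigr)=\chi(0)-\chi(s).
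\]
Extend $H$ by zero to negative arguments, and take $\chi(k)=H(k)-H(k-N)$. Shifting the summation indices gives
\[
\frac{\|f\|_2^2+h(N-1)H(0)}{\rho}+\frac{\|\chi\|_2^2}{\eta}=H(0)-H(s).
\]
Thus $\|f\|_2^2\le9\rho\sigma$, and $M_1\le9\rho\sigma N=o(M)$.

For the third, we use the strip of Appendix~\ref{app:helix}. For each $s$, choose $0\le x<N-s$ to maximize $R^-(x,x+s)$, and put $\gamma_s=r_s-R^-(x,x+s)\ge0$. By \eqref{eq:strips} and \eqref{eq:shift},
\[
\sum_s(N-s)\gamma_s=O(\sigma N^2),\qquad\gamma_s\le4G=O(\bar R).
\]
Splitting at $N-s=N\sqrt{\sigma/\bar R}$ shows that $\sum_s\gamma_s=o(N\bar R)$.

Let $\psi$ be the maximizer for $R^-(x,x+s)$, and put $\psi_s(k)=\psi(k+x)$. The shift does not increase the energy, so
\[
\En(\phi_s-\psi_s)=r_s-2R^-(x,x+s)+\En(\psi_s)\le\gamma_s .
\]
Mode $j$ of $\psi$ has energy at most $8g_j/N$. Its squared norm is at most $\rho/\lambda_j$ times its energy. Therefore
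\[
\|\psi_s\|_2^2\le\frac{8\rho\sigma}N\sum_j\lambda_j^{-3/2}\le2\rho\sigma N^2 .
\]
Writing $\phi_s=(\phi_s-\psi_s)+\psi_s$, we obtain $F(d)\le2d^2\rho\sum_s\gamma_s+16\rho\sigma N^3$. This completes \eqref{eq:three}.

\emph{Step 2: A bound for every chord length.} Assume $\rho\le(1-\delta)\rho_c$, and put $e(d)=F(d)/(\eps d)$. We show that, for large $N$, there is a real number $\theta$ with
\begin{equation}\label{eq:support}
e(d)-e(N)\le\frac{1-3\rho}{2}\bigl[(d-N)^2+\theta(d-N)\bigr]\qquad\text{for all integers }d\ge1 .
\end{equation}

For $c\ge0$, let $\Gamma(c)=\sum_{s,k}H_s(k)h_s(k+c)$. Then
\[
\Gamma(c+1)-\Gamma(c)=\sum_s\Bigl[\sum_{k\ge1}f_s(k-1)h_s(k+c)-H_s(0)h_s(c)\Bigr].
\]
Its absolute value is at most $\omega\triangleq\sqrt{MM_1}+3\rho\sigma N=o(M)$.

Write $d=N+\xi$. The difference $\phi_s(k)-\phi_s(k+d)$ equals $H_s(k)$ plus or minus $|\xi|$ consecutive values of $h_s$. Expanding the square gives
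\[
F(d)\le F(N)+2\Gamma(N)\xi+(M+2\omega)\xi^2 .
\]
Put $\theta_0=2\Gamma(N)/N-F(N)/N^2$. Since $|\Gamma(N)|\le\sqrt{MF(N)}$, \eqref{eq:three} gives $\theta_0=o(M)$. Dividing by $d$,
\begin{equation}\label{eq:curv}
\frac{F(d)}d-\frac{F(N)}N-\theta_0\xi\le\frac{M+2\omega-\theta_0}{d}\,\xi^2 .
\end{equation}

If $d\ge(1-\delta)N$, the right side is at most $(1+o(1))M\xi^2/((1-\delta)N)$. If $d<(1-\delta)N$, we bound the left side directly. From $F(d)\le d^2M$ and \eqref{eq:three}, we get $F(d)/d\le\sqrt{MF(d)}=o(NM)$. The left side is then at most $o(NM)$, whereas $M\xi^2/N\ge\delta^2NM$.

Thus, for all $d$, the left side of \eqref{eq:curv} is at most
\[
\frac{(1+o(1))\rho\bar R}{2(1-\delta)}\,\xi^2\le\frac{\sqrt{1-\delta}+o(1)}2\,\xi^2 ,
\]
where we used \eqref{eq:Xi}. Since $\rho\to0$ and $\eps\to1$, this proves \eqref{eq:support}.

\emph{Step 3: Proof of part 1.} By Lemma~\ref{lem:wait}, it suffices to prove \eqref{eq:path} for $X_i\equiv1$. Take any schedule, and let $d_j=j-p(j)$. For $n\ge N$, order the latest indices as $u_{(0)}\ge\dots\ge u_{(N-1)}$, so that $u_{(s)}\le n-s$. Let $A_n=\sum_s(n-s-u_{(s)})$ be the excess age.

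Use the potential $i\mapsto\phi_s(n-i)$ in (F1) for $R_n(n,u_{(s)})$. Its line energy is at most $\|h_s\|_2^2/\rho$. Summed over $n$ and $s$, the energy on the chord ending at $j$ is at most $e(d_j)$. We also have $M/\rho+e(N)=\sum_s\En(\phi_s)=N\bar R$. As in \eqref{eq:test}, it follows that
\begin{equation}\label{eq:lp}
\sum_{n\le\bar n}P_n\ge\bar nP^*+(1-3\rho)\sum_{n=N}^{\bar n}A_n-\sum_{j=1}^{\bar n}\bigl[e(d_j)-e(N)\bigr]-O_*(1).
\end{equation}

Let $U_n$ and $V_n$ be the sum and the sum of squares of the ages $n-u_m(n)$. They satisfy $U_0=V_0=0$ and
\[
U_n=U_{n-1}+N-d_n,\qquad V_n=V_{n-1}+2U_{n-1}+N-d_n^2 .
\]
Telescoping gives
\[
\sum_{j=1}^{\bar n}\bigl[(d_j-N)^2+\theta(d_j-N)\bigr]=2\sum_{n<\bar n}\Bigl(U_n-\frac{N(N-1)}2\Bigr)+\bigl[(2N-\theta)U_{\bar n}-V_{\bar n}\bigr].
\]
The last bracket is at most $N(2N-\theta)^2/4$. For $n\ge N$, we have $U_n-N(N-1)/2=A_n\ge0$. Substituting \eqref{eq:support} into \eqref{eq:lp} therefore yields $\sum_{n\le\bar n}P_n\ge\bar nP^*-O_*(1)$. Since $P_n^*\le P^*$, this proves \eqref{eq:path} and part 1.

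\emph{Step 4: Proof of part 2.} By Lemma~\ref{lem:wait}, zero wait is the best sampler for MAF. It therefore suffices to beat ZW+MAF. Use zero wait and MAF, except that once every $4N$ epochs the second-stalest source is served just before the stalest. By (F3), we may give this schedule an infinite past.

In backward numbering, a completed exchange at position $k\ge0$ replaces the chords $(k,k+N)$ and $(k+1,k+N+1)$. The new chords are $(k,k+N+1)$ and $(k+1,k+N)$, with resistances $\eta+\eps$ and $\eta-\eps$. A half-completed exchange has position $k=-1$. Over one period, each position $k\ge-1$ occurs exactly once. Different exchanges affect disjoint edges, so we can modify the current of $\phi_s$ at each of them separately.

For $k\ge0$, orient the edges toward larger indices and put
\[
\bar I=\frac{H_s(k)+H_s(k+1)}{2\eta},\qquad\hat I=\frac{f_s(k)}{2\eta}.
\]
For a real $\zeta$, send $\bar I+\zeta$ through the long chord and $\bar I-\zeta$ through the short one. Add $\hat I-\zeta$ to the current on $(k,k+1)$, and add $-\hat I-\zeta$ to the current on $(k+N,k+N+1)$. The net flow at every node is unchanged. The energy changes by
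\[
2(\eta+\rho)(\hat I^2+\zeta^2)-2\zeta\bigl(2h_s(k)-f_s(k)-2\eps\bar I\bigr).
\]
The minimum over $\zeta$ is
\[
\frac{\eta+\rho}{2\eta^2}f_s(k)^2-\frac{\bigl(2h_s(k)-f_s(k)-2\eps\bar I\bigr)^2}{2(\eta+\rho)} .
\]
We have $\eta=(1+o(1))N$ and $\sum_{s,k}(2\eps\bar I)^2\le4F(N)/N^2=o(M)$. By \eqref{eq:three}, the sum of these minima over $s$ and $k$ is
\[
-(2+o(1))M/N=-(1+o(1))\rho\bar R .
\]

For $k=-1$, the chord $(0,N)$ is replaced by $(0,N-1)$. Route its current $I=H_s(0)/\eta$ through the new chord and the line edge $(N-1,N)$. The original currents have absolute value at most $1$, so the energy rises by at most $3\rho|I|$. Summed over $s$, this is at most $9\rho\sigma/\eps=o(\rho\bar R)$. At this epoch only, the stalest source has age $N$ instead of $N-1$. By (F4), that adds at most $\eps+\rho=1$ to $P_n$.

By (F2), the sum of $P_n-P^*$ over a period is thus at most $1-(1+o(1))\rho\bar R$. By \eqref{eq:Xi}, this is negative for large $N$ when $\rho\ge(1+\delta)\rho_c$. Lemma~\ref{lem:epoch} now gives $\varphi^\star<\varphi_{\rm MAF}$.\hfill$\blacksquare$

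\end{document}
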